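# Attaining the Maximal Diclique Partition Number with Relations of Subpolynomial Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Nickel, Jiang and Tresp bound the rank of a relation by its diclique partition number and use this number to guide the choice of observable patterns. We show that the bound can take its largest possible value on relations of very small rank. For every large $N$, we construct a connected graph on $N$ vertices that has rank $2^{O(\sqrt{\log N})}$ and whose links cannot be partitioned into, or even covered by, fewer than $N$ dicliques. To our knowledge, the smallest rank previously attained with this property was $N^{1/2+o(1)}$. One constant pattern lowers the diclique partition number of our example to $2^{O(\sqrt{\log N})}$, which is optimal for that pattern up to the constant in the exponent. The proof applies a new condensation theorem to a separation of Pabbaraju. If links may carry nonnegative weights, rank $O(\log^{16}N)$ suffices to force a cover by $N$ dicliques, and rank $\Omega(\log N/\log\log N)$ is necessary. This gives polytopes of polylogarithmic dimension with $N$ vertices and extension complexity exactly $N$.

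## 1 Introduction

The cost of a relational factorization is governed by its rank, so it is useful to know which structural properties of a relation make the rank small. Nickel, Jiang and Tresp [15] proved that the adjacency matrix $Y$ of a relation on $N$ entities satisfies

$$\mathrm{dp}(Y)\ \geqslant\ \mathrm{rank}(Y)\ \geqslant\ \mathrm{scc}_+(Y), \tag{1}$$

where $\mathrm{dp}$ is the diclique partition number and $\mathrm{scc}_+$ counts the nontrivial strongly connected components. They extended (1) to adjacency tensors and suggested adding to the factorization those observable patterns that are likely to decrease $\mathrm{dp}$. The links that leave one entity always form a diclique, so $\mathrm{dp}(Y)\leqslant N$. Equality means that dicliques give no compression at all. We ask how small the rank can be in this extreme case.

Earlier separations are of two kinds. The first kind proves $\mathrm{dp}(Y)=N$ by exhibiting a fooling set, i.e. $N$ links of which no two lie in a common diclique. Shigeta and Amano [18] reach rank $N^{1/2+o(1)}$ in this way. The method can go no further, because such a set forces rank at least $\sqrt N$ [6].

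The second kind reaches subpolynomial rank, but does not reach $N$ dicliques. Improving on Balodis et al. [4], Pabbaraju [17] constructs binary matrices of rank $2^{O(\sqrt{\log N})}$ that need $N^{\Omega(1)}$ dicliques. Kwan, Sauermann and Zhao [11] allow nonnegative weights and obtain $N^{1-o(1)}$ dicliques at rank $2^{O(\sqrt{\log N}\log\log N)}$. Balla [3] derives a separation of the same type from nearly orthogonal vectors. Hrubeš [8] and Mackenzie [14] study the related problem of concentrating the hardness of a matrix in a small submatrix.

We obtain both extremes at once. Our main tool turns a low-rank matrix with an approximate fooling set into a low-rank matrix that needs exactly $N$ dicliques. It gives rank $2^{O(\sqrt{\log N})}$ for binary relations and rank $O(\log^{16}N)$ for weighted relations. It also shows that the log-rank conjecture is equivalent to a statement about the extreme case $\mathrm{dp}(Y)=N$ alone.

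Section 2 treats binary relations and section 3 treats weighted relations. Section 4 derives consequences for communication complexity and for polytopes.

**Preliminaries** Ranks are taken over $\mathbb R$, $\log$ has base two, and all implied constants are absolute. We write $J$ for an all-ones matrix of the appropriate size. The *links* of a matrix are the positions of its nonzero entries.

**Definition 1.** *A diclique of a matrix $Y$ is a nonempty product $S\times T$ of a set of rows and a set of columns that consists only of links. It is wide if $|S|,|T|\geqslant2$. The diclique cover number $\mathrm{dc}(Y)$ and the diclique partition number $\mathrm{dp}(Y)$ are the least numbers of dicliques that cover, respectively partition, the links of $Y$.*

In a digraph without loops, $S$ and $T$ are necessarily disjoint, so this agrees with the definition in [15]. An undirected edge counts as two links. A matrix with $N$ rows has $\mathrm{dc}(Y)\leqslant\mathrm{dp}(Y)\leqslant N$, so it will suffice to prove $\mathrm{dc}(Y)=N$.

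**Definition 2.** *A clique of a square matrix $B$ is a set $Q$ such that $b_{xy}\neq0$ for all $x,y\in Q$. We write $\omega(B)$ for the largest size of a clique.*

If $B$ has a nonzero diagonal and $\omega(B)=1$, its diagonal is a fooling set. Small values of $\omega(B)$ correspond to the extended fooling sets of [6]. Low-rank binary matrices of this kind, and their connection to the log-rank conjecture, are studied by Beniamini, Linial and Shraibman [5].

Finally, let $\mathrm{cc}(X)$ be the deterministic communication complexity of a binary matrix $X$, where both parties learn the answer. For $X\neq0$ we use the standard facts

$$\mathrm{dp}(X)+\mathrm{dp}(J-X)\leqslant 2^{\mathrm{cc}(X)}, \tag{2}$$

$$\mathrm{cc}(X)=O\big(\log^2(2\,\mathrm{dp}(X))\big), \tag{3}$$

$$\mathrm{cc}(X)=O\big(\log(2\,\mathrm{dc}(X))\cdot\log(2\,\mathrm{rank}(X))\big). \tag{4}$$

Inequality (2) counts the leaves of a protocol. The bound (3) is due to Yannakakis [20], and (4) to Lovász and Saks [13].

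## 2 On the Gap between Rank and Diclique Partition Number

Our main theorem gives a relation on which (1) says only that the rank lies between $1$ and $N$.

**Theorem 1.** *For every sufficiently large $N$, there is a connected simple graph on $N$ vertices whose adjacency matrix $Y$ satisfies*

$$\mathrm{dc}(Y)=\mathrm{dp}(Y)=N,\qquad \mathrm{rank}(Y)\leqslant 2^{O(\sqrt{\log N})},\qquad \mathrm{dp}(J-Y)\leqslant 2^{O(\sqrt{\log N})}.$$

*Conversely, for large $N$, every binary $N\times N$ matrix with $\mathrm{dp}(Y)=N$ has $\mathrm{dp}(J-Y)\geqslant2^{\Omega(\sqrt{\log N})}$.*

We derive it from a general statement. Any gap between the rank and the cover number of a binary matrix can be moved to the extreme case, at a polynomial cost in the rank.

**Theorem 2.** *Let $X$ be a binary matrix of any size with rank $r$, and let $5\leqslant N\leqslant\mathrm{dc}(X)$. There is a connected simple graph on $N$ vertices whose adjacency matrix $Y$ satisfies*

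$$\mathrm{dc}(Y)=N,\qquad \mathrm{rank}(Y)=O(r^{13}),\qquad \mathrm{dp}(J-Y)=O\big(r^{15}\,\mathrm{dp}(J-X)\big).$$

The proof has three steps. We first recall a fractional certificate for $\mathrm{dc}(Y)=N$. We then build such a certificate from any matrix with small cliques, and finally extract a matrix with small cliques from $X$.

**Lemma 1.** *Let $Y$ be an $N\times N$ matrix. Suppose that its links can be given nonnegative masses such that each row and each column has mass $1$ and each wide diclique has mass at most $1$. Then $\mathrm{dc}(Y)=N$.*

*Proof.* A diclique that is not wide lies in one row or one column. Hence every diclique has mass at most $1$, while the total mass is $N$. □

A fooling set places the whole mass of a row on one link. The next lemma avoids the square-root barrier by spreading this mass over $q$ links. An incidence structure confines each diclique to one block row or block column. An error-correcting code then confines each wide diclique to a few blocks.

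**Lemma 2.** *Let $N\geqslant5$, and let $B$ be a nonnegative $N\times N$ matrix with positive diagonal and $\omega(B)\leqslant t$. There is a symmetric nonnegative $N\times N$ matrix $Y$, with zero diagonal and connected underlying graph, such that*

$$\mathrm{dc}(Y)=N,\qquad \mathrm{rank}(Y)=O\big((t\log N)^4\,\mathrm{rank}(B)\big).$$

*Every entry of $Y$ is $0$, $1$, or an entry of $B$. If $B$ is binary, then also*

$$\mathrm{dp}(J-Y)=O\big((t\log N)^5(1+\mathrm{dp}(J-B))\big).$$

*Proof.* Let $L=\lceil\log N\rceil$, and let $q$ be the power of two with $tL\leqslant q<2tL$. Write

$$N=2q^2n+m,\qquad n\geqslant0,\qquad 5\leqslant m<2q^2+5.$$

Since $q^L\geqslant N$, we can choose distinct polynomials $f_1,\dots,f_n$ over $\mathbb F_q$ of degree less than $L$. Any two of them agree at no more than $L-1$ points.

*Construction.* For $a,c\in\mathbb F_q^2$, write $a\sim c$ if $a_2+c_2=a_1c_1$. This relation is symmetric, and for given $a$ and $c_1$ exactly one $c_2$ satisfies it.

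There are no $a\neq a'$ and $c\neq c'$ such that both of $a,a'$ are related to both of $c,c'$. Indeed, the four equations give $(a_1-a_1')(c_1-c_1')=0$. But $a_1=a_1'$ forces $a=a'$, and $c_1=c_1'$ forces $c=c'$.

Define a matrix $Z$ with rows and columns indexed by $\mathbb F_q^2\times\{1,\dots,n\}$ by

$$z_{(a,x),(c,y)}=\begin{cases}b_{xy}&\text{if }a\sim c\text{ and }f_x(a_1+c_1)=f_y(a_1+c_1),\\ 0&\text{otherwise.}\end{cases}\tag{5}$$

If $n=0$, this matrix is empty. We call $a$ the type of row $(a,x)$ and $c$ the type of column $(c,y)$. A position is *marked* if $a\sim c$ and $x=y$. Marked positions are links because $b_{xx}>0$. Each row and each column contains exactly $q$ of them. Give each marked link mass $1/q$ and all other links mass $0$.

*Wide dicliques.* Let $S\times T$ be a wide diclique of $Z$. Every type in $S$ is related to every type in $T$. Hence all its rows have the same type, or all its columns do. The two cases are exchanged by transposing $B$, so assume that all rows have type $a$.

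Choose distinct rows $(a,x),(a,x')\in S$. By (5), every column $(c,y)\in T$ satisfies

$$f_x(a_1+c_1)=f_y(a_1+c_1)=f_{x'}(a_1+c_1).$$

This leaves at most $L-1$ values of $c_1$, and each determines $c_2$. So at most $L-1$ types occur in $T$.

For each such type $c$, the marked links of $S\times T$ in columns of type $c$ correspond to the elements of

$$Q_c=\{y:\ (a,y)\in S\text{ and }(c,y)\in T\}.$$

If $y,y'\in Q_c$, then $((a,y),(c,y'))$ is a link, and so $b_{yy'}\neq0$. Thus $Q_c$ is a clique of $B$ and $|Q_c|\leqslant t$. The mass of $S\times T$ is therefore at most $(L-1)t/q<1$.

*Rank and complement.* Split $Z$ into $q^4$ blocks according to the types. All but the $q^3$ blocks with $a\sim c$ are zero. Split each of those blocks into at most $q^2$ pieces according to the values $f_x(a_1+c_1)$ and $f_y(a_1+c_1)$. At most $q$ of the pieces are submatrices of $B$, and the others are zero. Consequently

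$$\mathrm{rank}(Z)\leqslant q^4\,\mathrm{rank}(B),$$

and for binary $B$,

$$\mathrm{dp}(J-Z)\leqslant q^4+q^5+q^4\,\mathrm{dp}(J-B).$$

*Assembly.* Let $C_m$ be the adjacency matrix of the undirected cycle of length $m$, with mass $1/2$ on each link. It has no wide diclique, since $m\geqslant5$. Put

$$Y_0=\begin{pmatrix}0&Z&0\\ Z^\top&0&0\\ 0&0&C_m\end{pmatrix}.$$

Every diclique of $Y_0$ lies in one of its three nonzero blocks. The masses defined above, transposed for $Z^\top$, therefore satisfy the conditions of lemma 1.

Choose a vertex $v$ of the cycle. Join it by an undirected edge of weight $1$ to one vertex in each other connected component, and call the resulting matrix $Y$. Give the new links mass $0$. The new edges are bridges, whereas every link of a wide diclique in a loopless graph lies on a cycle of length four. So no new wide diclique arises, and lemma 1 gives $\mathrm{dc}(Y)=N$.

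Only row $v$ and column $v$ were changed. This increases the rank by at most two. It also increases the partition number of the complement by at most two, since that row and column can be handled by dicliques of their own. Hence

$$\mathrm{rank}(Y)\leqslant2\,\mathrm{rank}(Z)+m+2,$$

and for binary $B$,

$$\mathrm{dp}(J-Y)\leqslant2\,\mathrm{dp}(J-Z)+m+8.$$

The claimed bounds follow from $m=O(q^2)$ and $q=O(t\log N)$. □

We obtain the input for lemma 2 by a standard sampling argument. It works because a binary matrix of low rank has few maximal dicliques.

**Lemma 3.** *Let $X$ be a binary matrix of rank $r$, and let $1\leqslant N\leqslant\mathrm{dc}(X)$. Then $N\leqslant2^r$. Moreover, by selecting rows and columns of $X$, with repetitions allowed, one can form an $N\times N$ matrix $B$ with unit diagonal and $\omega(B)<17r^2$.*

*Proof.* Delete repeated rows and columns, which changes neither the rank nor the cover number. A row is determined by its entries in $r$ columns that span the column space. So at most $2^r$ rows remain, and likewise at most $2^r$ columns. In particular, $N\leqslant2^r$.

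Let $S\times T$ be an inclusion-maximal diclique, and let $S_0\subseteq S$ index a basis of the rows in $S$. Each row in $S$ is a linear combination of these basis rows. Evaluating at a column in $T$ shows that the coefficients sum to one. Hence a column that equals one on $S_0$ equals one on all of $S$. By maximality, $S_0$ determines $T$, and $T$ determines $S$. Since $1\leqslant|S_0|\leqslant r$, there are at most $2^{r^2}$ maximal dicliques.

Let $\tau$ be the least total weight of a fractional cover of the links by dicliques. Lovász [12] proved that the integral and fractional cover numbers of a set of $M$ elements differ by a factor of at most $1+\ln M$. Therefore

$$N\leqslant\mathrm{dc}(X)\leqslant(1+\ln4^r)\,\tau\leqslant3r\tau.$$

By linear programming duality, there is a probability distribution on the links under which every diclique has probability at most $1/\tau\leqslant3r/N$.

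Draw links $(i_1,j_1),\dots,(i_N,j_N)$ independently from this distribution, and put $t=17r^2$. The probability that some maximal diclique receives at least $t$ of the draws is at most

$$2^{r^2}\binom Nt\Big(\frac{3r}N\Big)^t\leqslant2^{r^2}\Big(\frac{3er}t\Big)^t\leqslant2^{r^2-t}<1.$$

Fix draws for which this does not happen, and let $b_{xy}$ be the entry of $X$ at position $(i_x,j_y)$. Then $B$ has unit diagonal. A clique $Q$ of $B$ yields the diclique $\{i_x:x\in Q\}\times\{j_x:x\in Q\}$ of $X$, which receives at least $|Q|$ draws. Thus $|Q|<t$. □

Theorem 2 follows by applying lemma 2 to this matrix $B$. Indeed, $t\log N=O(r^3)$, and selecting rows and columns increases neither the rank nor the partition number of the complement.

For theorem 1 we need a starting matrix. A DNF is *unambiguous* if no assignment satisfies two of its terms.

**Theorem 3** ([17, Theorems 1 and 2]). *There is a function $g:\{0,1\}^3\times\{0,1\}^3\to\{0,1\}$ with the following property. For every sufficiently large $k$, there is an unambiguous DNF $\varphi$ of width $O(k)$ in $k^2$ variables such that the binary matrix*

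$$H_k(u,v)=\varphi\big(g(u_1,v_1),\dots,g(u_{k^2},v_{k^2})\big)$$

*satisfies $\mathrm{dc}(J-H_k)\geqslant2^{\Omega(k^2)}$.*

*Proof of theorem 1.* Let $w=O(k)$ be the width of $\varphi$. Its satisfiable terms define disjoint sets of density at least $2^{-w}$, so there are at most $2^w$ of them. The entries of $H_k$ that satisfy one term split into at most $8^w$ dicliques, according to the values $u_i$ at the variables of that term. Hence $\mathrm{dp}(H_k)\leqslant16^w$.

The matrix $X=J-H_k$ thus has $\mathrm{dp}(J-X)\leqslant2^{O(k)}$ and $\mathrm{rank}(X)\leqslant1+\mathrm{dp}(H_k)\leqslant2^{O(k)}$. Choose $k=O(\sqrt{\log N})$ large enough that $\mathrm{dc}(X)\geqslant N$, and apply theorem 2.

For the converse, apply (2) and (3) to $J-Y$. They give $\log N\leqslant\mathrm{cc}(J-Y)=O(\log^2(2\,\mathrm{dp}(J-Y)))$. □

**Discussion** The upper bound in (1) cannot exceed the rank by more than a factor $N$. Theorem 1 attains the factor $N^{1-O(1/\sqrt{\log N})}$. The same happens for tensors. If the $K$ slices are relabeled copies of our graph, the bounds of [15, Theorem 1] are $1$ and $KN$. The tensor rank is at most the sum of the ranks of the slices, which is $K\cdot2^{O(\sqrt{\log N})}$.

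The example also limits the use of $\mathrm{dp}$ for selecting observable patterns. In the additive model of [15], take the single pattern $J$ with weight one. The residual is $-(J-Y)$, so the partition number falls from $N$ to $2^{O(\sqrt{\log N})}$. By the converse in theorem 1, this is the largest drop from $N$ that complementation can produce, up to the constant in the exponent. Yet the rank changes by at most one.

Finally, signs in the factors are essential here. Since $Y$ is symmetric, it has a factorization $ARA^\top$ with $2^{O(\sqrt{\log N})}$ latent components. If $A$ and $R$ are nonnegative and there are $s$ components, then $ARA^\top$ is a sum of $s$ nonnegative matrices of rank at most one. Its links are then covered by $s$ dicliques. Such a model needs $N$ components even to reproduce the zero pattern of $Y$.

## 3 A Weighted Relation of Polylogarithmic Rank

Lemma 2 does not require binary entries. For relations with nonnegative weights, which also appear in [15, Lemma 2], it gives a much smaller rank. This section does not use theorem 3.

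**Theorem 4.** *For every sufficiently large $N$, there is a symmetric $N\times N$ matrix $Y$ of nonnegative integers, with zero diagonal and connected underlying graph, such that*

$$\mathrm{dc}(Y)=N\qquad\text{and}\qquad\mathrm{rank}(Y)=O(\log^{16}N).$$

*Conversely, every real $N\times N$ matrix with $\mathrm{dc}(Y)=N\geqslant2$ has rank greater than $\ln(N/2)/\ln(17\ln N)$.*

For the construction we need many vectors such that every moderately large subset contains an orthogonal pair. Such families were studied by Alon and Szegedy [2] and applied to nonnegative rank by Balla [3]. We obtain the parameters we need from two known techniques. One is a hypercontractive estimate, analogous to that of Klartag and Regev [9] on the sphere. The other is the container argument of Kleitman and Winston [10]. Haviv et al. [7] used containers for nearly orthogonal vectors over finite fields.

Let $d$ be a multiple of four, and let $G$ be the graph on $\{\pm1\}^d$ in which orthogonal vectors are adjacent. It is regular of degree $p2^d$, where

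$$p=2^{-d}\binom d{d/2}\geqslant\frac1{\sqrt{2d}}.$$

Put $\alpha_0=e^{-\sqrt d/16}$.

**Lemma 4.** *For sufficiently large $d$, every set $U\subseteq\{\pm1\}^d$ of density $\alpha\geqslant\alpha_0$ contains a vertex with at least $p|U|/2$ neighbors in $U$.*

*Proof.* The characters $\chi_I(u)=\prod_{i\in I}u_i$ are eigenfunctions of the random-walk operator $P$ of $G$. For $|I|=k$, the eigenvalue $\lambda_k$ is the mean of $\chi_I$ over balanced sign vectors. By symmetry, it equals the coefficient of $z^k$ in $(1-z^2)^{d/2}$ divided by $\binom dk$. Thus $\lambda_0=\lambda_d=1$, $\lambda_k=0$ for odd $k$, and $|\lambda_{d-k}|=|\lambda_k|$. For even $k\geqslant2$,

$$|\lambda_k|=\binom{d/2}{k/2}\Big/\binom dk\leqslant\binom{d/2}{k/2}^{-1}\leqslant\Big(\frac kd\Big)^{k/2}.\tag{6}$$

Let $f$ be the indicator of $U$, and let $w_k=\sum_{|I|=k}\hat f(I)^2$. Then $w_0=\alpha^2$ and $\sum_kw_k=\alpha$. The Bonami–Beckner inequality [16, Chapters 9 and 10] states that every real function $h$ on the cube satisfies

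$$\sum_I\theta^{|I|}\hat h(I)^2\leqslant\big(\mathbb E|h|^{1+\theta}\big)^{2/(1+\theta)}\qquad(0<\theta\leqslant1).$$

Applied to $h=f$ and to $h=f\chi_{\{1,\dots,d\}}$, it gives

$$\theta^k\max(w_k,w_{d-k})\leqslant\alpha^{2/(1+\theta)}\leqslant\alpha^{2-2\theta}\leqslant\alpha^2e^{\theta\sqrt d/8}.$$

For even $k$ with $2\leqslant k\leqslant d/64$, choose $\theta=8\sqrt{k/d}$. Together with (6), this yields

$$|\lambda_k|\max(w_k,w_{d-k})\leqslant8^{-k}e^{\sqrt k}\alpha^2\leqslant(e/8)^k\alpha^2.$$

These levels $k$ and $d-k$ contribute at most $2e^2\alpha^2/(64-e^2)<\alpha^2/3$ to $\sum_k|\lambda_k|w_k$.

For $d/64<k<63d/64$, applying (6) to $\min(k,d-k)$ gives $|\lambda_k|\leqslant2^{-d/128}$. These levels contribute at most $2^{-d/128}\alpha$, which is at most $\alpha^2/6$ for large $d$. Since $\lambda_dw_d\geqslant0$, we obtain

$$\langle f,Pf\rangle=\sum_k\lambda_kw_k\geqslant\alpha^2/2.$$

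The degrees in $G[U]$ sum to $p4^d\langle f,Pf\rangle\geqslant p|U|^2/2$, which proves the lemma. □

**Lemma 5.** *For every sufficiently large $N$, there are $d=O(\log^2N)$ and vectors $u_1,\dots,u_N\in\{\pm1\}^d$ such that any $d$ of the indices include two with orthogonal vectors.*

*Proof.* Let $d$ be the least multiple of four with $\sqrt d\geqslant32\ln N$, so that $\alpha_0\leqslant N^{-2}$. Fix an order of the cube for breaking ties. Given a subset $I$ of the cube, start with $U=\{\pm1\}^d$ and $F=\varnothing$. While $U$ has density at least $\alpha_0$, select the first vertex $u$ of maximum degree in $G[U]$ and proceed as follows.

- If $u\notin I$, delete $u$ from $U$.
- If $u\in I$, add $u$ to $F$, and delete $u$ and its neighbors from $U$.

Call the final set $U(I)$. It has density less than $\alpha_0$. Running the procedure on $F$ instead of $I$ produces the same steps, so $U(I)=U(F)$. If $I$ is independent in $G$, then $I\subseteq F\cup U(F)$.

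By lemma 4, each addition to $F$ multiplies $|U|$ by at most $1-p/2$. For large $d$, it follows that

$$|F|\leqslant1+\frac2p\ln\frac1{\alpha_0}\leqslant1+\frac{\sqrt2}{8}\,d\leqslant\frac d4.$$

For any set $F$ of at most $d/4$ vertices, $F\cup U(F)$ has density at most $\alpha_0+d2^{-d}\leqslant2\alpha_0$.

Now choose $u_1,\dots,u_N$ independently and uniformly. Suppose that a set $S$ of $d$ indices includes no orthogonal pair. Apply the procedure to $I=\{u_x:x\in S\}$. We obtain $S'\subseteq S$ with $|S'|\leqslant d/4$ such that, for $F=\{u_x:x\in S'\}$, all vectors indexed by $S\setminus S'$ lie in $F\cup U(F)$.

For fixed $S$ and $S'$, condition on the vectors indexed by $S'$. The event just described then has probability at most $(2\alpha_0)^{3d/4}$. The total probability of failure is at most

$$N^d\,2^d\,(2\alpha_0)^{3d/4}\leqslant\big(4N^{-1/2}\big)^d<1.\qquad\square$$

Set $b_{xy}=(u_x^\top u_y)^2$. This is the Gram matrix of the vectors $u_x\otimes u_x$, so $\mathrm{rank}(B)\leqslant d^2$. Its diagonal is positive, and $\omega(B)<d$. Lemma 2 gives a matrix $Y$ with $\mathrm{dc}(Y)=N$ and

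$$\mathrm{rank}(Y)=O\big((d\log N)^4d^2\big)=O(\log^{16}N).$$

This proves the first part of theorem 4. The converse is the next lemma, whose random covering step follows Alon [1].

**Lemma 6.** *If a real $N\times N$ matrix $Y$ of rank $r$ has $\mathrm{dc}(Y)=N\geqslant2$, then $N<2(17\ln N)^r$.*

*Proof.* Write $Y_S$ for the restriction of $Y$ to a set $S$ of rows. We have $\mathrm{dc}(Y_S)=|S|$ for every $S$, since the other rows can be covered one at a time. In particular, no row is zero.

Put $\beta=17\ln N$, and choose a nonempty $S$ that maximizes $|S|\,\beta^{-\mathrm{rank}(Y_S)}$. Let $m=|S|$. Comparison with the set of all rows gives $m\geqslant N\beta^{1-r}$.

Consider a nonzero column of $Y_S$. The rows of $S$ that vanish in this column span a space of dimension less than $\mathrm{rank}(Y_S)$. By the choice of $S$, there are at most $m/\beta$ such rows.

Suppose that $m\geqslant2\beta$, and put $\pi=\beta/m\leqslant1/2$. Select each row of $S$ independently with probability $\pi$, and take all columns that are nonzero on every selected row. The resulting product is empty or a diclique. It contains any given link of $Y_S$ with probability at least $\pi(1-\pi)^{1/\pi}\geqslant\pi/4$.

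After $m-1\geqslant m/2$ independent trials, the expected number of uncovered links is at most $N^2e^{-\beta/8}<1$. This contradicts $\mathrm{dc}(Y_S)=m$. Hence $N\beta^{1-r}\leqslant m<2\beta$. □

## 4 Consequences

Table 1 compares our constructions with earlier ones.

Table 1: Separations for $N\times N$ matrices.

| Construction | Entries | Upper bound on rank | Lower bound on $\mathrm{dc}$ |
|---|---|---|---|
| Shigeta and Amano [18] | binary | $N^{1/2+o(1)}$ | $N$ |
| Pabbaraju [17] | binary | $2^{O(\sqrt{\log N})}$ | $N^{\Omega(1)}$ |
| Kwan, Sauermann and Zhao [11] | nonnegative | $2^{O(\sqrt{\log N}\log\log N)}$ | $N^{1-o(1)}$ |
| **Theorem 1** | binary | $2^{O(\sqrt{\log N})}$ | $N$ |
| **Theorem 4** | nonnegative | $O(\log^{16}N)$ | $N$ |

**The Log-Rank Conjecture** This conjecture of Lovász and Saks asserts that, for some constant $\gamma$, every nonzero binary matrix satisfies $\mathrm{cc}(X)=O(\log^\gamma(2\,\mathrm{rank}(X)))$. Let $\varrho(N)$ be the least rank of a binary $N\times N$ matrix with $\mathrm{dp}=N$. Theorem 1 says that $\log\varrho(N)=O(\sqrt{\log N})$. Whether the exponent $1/2$ can be lowered arbitrarily far is equivalent to the failure of the conjecture.

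**Corollary 1.** *The log-rank conjecture holds if and only if there is an $\varepsilon>0$ such that $\log\varrho(N)\geqslant(\log N)^\varepsilon$ for all sufficiently large $N$.*

*Proof.* By (2), a matrix with $\mathrm{dp}=N$ has communication complexity at least $\log N$. The conjecture therefore gives the inequality with $\varepsilon=1/(2\gamma)$.

Conversely, let $X\neq0$ have rank $r$, and put $N=\mathrm{dc}(X)$. Either $N$ is bounded by a constant, or theorem 2 gives $(\log N)^\varepsilon\leqslant\log\varrho(N)=O(\log(2r))$. In both cases, (4) yields $\mathrm{cc}(X)=O(\log^{1+1/\varepsilon}(2r))$. □

**Optimality of the Trivial Protocol** Any Boolean function of two $n$-bit inputs can be computed with $n+1$ bits, by sending one input and returning the answer. Subpolynomial rank does not guarantee a saving of even one bit.

**Corollary 2.** *For every sufficiently large $n$, there is a binary $2^n\times2^n$ matrix $Y$ with $\log\mathrm{rank}(Y)=O(\sqrt n)$ and $\mathrm{cc}(Y)=n+1$.*

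*Proof.* Take $N=2^n$ in theorem 1. Since $Y$ has a zero entry, (2) gives $2^{\mathrm{cc}(Y)}\geqslant2^n+1$. □

**Extension Complexity** The extension complexity of a polytope is the least number of facets of a polytope that projects onto it. It is at most the number of vertices and at most the number of facets. Kwan, Sauermann and Zhao [11, Theorem 1.4] found polytopes with at most $N$ vertices, dimension $N^{o(1)}$ and extension complexity $N^{1-o(1)}$. The trivial bound is in fact attained exactly, already in polylogarithmic dimension.

**Corollary 3.** *For every sufficiently large $N$, there is a polytope of dimension $O(\log^{16}N)$ with $N$ vertices and extension complexity $N$.*

*Proof.* The nonnegative rank of a nonnegative $N\times N$ matrix lies between its cover number and $N$. So the matrix of theorem 4 has nonnegative rank $N$.

By [11, Lemma 2.4], for $r\geqslant2$, the largest nonnegative rank of a nonnegative matrix with at most $N$ columns and rank at most $r$ equals the largest extension complexity of a polytope with at most $N$ facets and dimension at most $r-1$. Polarity exchanges facets and vertices and preserves extension complexity. We obtain a polytope of the stated dimension with at most $N$ vertices and extension complexity $N$, and hence with exactly $N$ vertices. □

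## 5 Concluding Remarks

We showed that a relation can have subpolynomial rank and still admit no compression by dicliques. Two extremal quantities are determined up to constants in their exponents. Among binary $N\times N$ matrices with $\mathrm{dp}=N$, the least partition number of the complement is $2^{\Theta(\sqrt{\log N})}$. Among nonnegative $N\times N$ matrices with $\mathrm{dc}=N$, the least rank is $(\log N)^{\Theta(1)}$.

We have not determined the least rank $\varrho(N)$ in the binary case. The bound $\mathrm{cc}(X)=O(\sqrt{\mathrm{rank}(X)})$ of Sudakov and Tomon [19] gives $\varrho(N)=\Omega(\log^2N)$. By corollary 1, a lower bound matching theorem 1 would prove the log-rank conjecture. Our constructions are probabilistic and asymptotic, and the exponents $13$ and $16$ are not optimized.
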